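# Shift-FSI: A Short Tensor-Train Proof for Faithful Shapley Interactions via One Shift Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The Faithful Shapley Interaction (FSI) index of order $\ell$ is defined by a regression over all $2^d$ coalitions of $d$ features. Kim and Lee showed that the map $v\mapsto\mathrm{FSI}(v)$ is a Matrix Product Operator (MPO) of TT-rank $O(\ell d)$, which can be applied in $O(\ell^2d^3\cdot2^d)$ time with $O(\ell d^2)$ core storage. Their argument starts from the closed-form solution of the regression. We give a shorter proof, **Shift-FSI**, that starts from the definition and needs no closed form. One test function shows that null players receive zero scores. The operator can then be written with a single repeated core, whose four slices are signed powers of one shift matrix. The same construction lowers the time to $O(\ell d^2\cdot2^d)$, or $O(\ell^2\cdot2^d)$ when known zeros are skipped.

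## 1 Introduction

Shapley values [3] explain a prediction with one number per feature. They are the coefficients of the best linear fit to the value function under a particular weighting of coalitions [4]. The **Faithful Shapley Interaction (FSI)** index [2] keeps this weighting and fits a polynomial of degree $\ell$, so that groups of features also receive scores.

Although this regression couples all $2^d$ coalitions, Kim and Lee [1] proved that its solution operator has TT-rank only $O(\ell d)$. Their proof, the only one we know of, imports the closed form of Tsai et al. [2, Theorem 19]. It splits that formula into a Möbius transform and a correction, builds a finite-state machine for the correction, checks its weights, and then composes and adds the resulting operators. The hardest ingredient is the imported formula.

**Our Approach.** A rank bound does not require the values of the matrix entries. It is enough to know which entries agree up to sign. That information follows from symmetry and the null-player property, and the latter follows from a single orthogonality relation of the regression. The MPO then comes from the rule $J^aJ^b=J^{a+b}$ for a shift matrix $J$.

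**Contributions.**

1. **A short null-player proof.** We obtain the only special property of the Shapley kernel that is needed by testing the residual against one polynomial.
2. **A direct MPO.** We write the whole FSI operator with one repeated core of bond dimension $(\ell+1)(d+1)$. No closed form, Möbius transform or composition of operators is used.
3. **The algorithmic bounds.** We recover and improve the time and storage bounds of [1], counting the cost of building the cores.

The proofs use only elementary linear algebra. No cited result is used as a step.

## 2 Background

We fix notation for games (§2.1), define FSI (§2.2), and recall the operator format (§2.3).

### 2.1 Cooperative Games

A *game* is a function $v:2^{[d]}\to\mathbb R$, where $[d]=\{1,\dots,d\}$. We allow any value of $v(\emptyset)$. Player $i$ is *null* if $v(T\cup i)=v(T)$ for all $T$. The game $\delta_T$ equals $1$ at $T$ and $0$ elsewhere.

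Let $x_j(T)=\mathbf 1[j\in T]$. Every game is a unique multilinear polynomial in $x_1,\dots,x_d$. We write $\mathcal P_\ell$ for the games of degree at most $\ell$, and assume $1\le\ell\le d$. Since $x_j^2=x_j$, any polynomial of degree at most $\ell$ defines a member of $\mathcal P_\ell$.

### 2.2 Faithful Shapley Interactions

Put

$$
\langle f,f'\rangle=\sum_{0<|T|<d}w_T\,f(T)f'(T),\qquad w_T=(|T|-1)!\,(d-|T|-1)!.
$$

These weights are the Shapley kernel, up to a constant factor. The *surrogate* of $v$ is the solution $g$ of

$$
\min_{g\in\mathcal P_\ell}\ \langle v-g,v-g\rangle
\quad\text{subject to}\quad g(\emptyset)=v(\emptyset),\quad g([d])=v([d]).
\tag{1}
$$

The two constraints are often written as infinite weights. The **FSI scores** [2] are the coefficients in $g=\sum_S I_S(v)\prod_{j\in S}x_j$. In particular, $I_S(v)=0$ for $|S|>\ell$.

**The FSI Operator.** Let $H$ be the space of games that vanish at $\emptyset$ and $[d]$. On $H$, the form $\langle\cdot,\cdot\rangle$ is an inner product. Let $p(T)=v(\emptyset)+(v([d])-v(\emptyset))|T|/d$. Then (1) says that $g-p$ is the orthogonal projection of $v-p$ onto $\mathcal P_\ell\cap H$. Hence $g$ is unique, is linear in $v$, and satisfies

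$$
\langle v-g,\,q\rangle=0\qquad\text{for all }q\in\mathcal P_\ell\cap H.
\tag{2}
$$

The *FSI operator* is the $2^d\times2^d$ matrix $F_{S,T}=I_S(\delta_T)$, so that $Fv$ lists the scores of $v$.

### 2.3 Tensor-Train Decomposition

Let $\sigma,\tau\in\{0,1\}^d$ be the indicator vectors of $S$ and $T$. An **MPO**, or operator in Tensor-Train (TT) format [9], is a factorization

$$
M_{S,T}=G^{(1)}_{\sigma_1\tau_1}G^{(2)}_{\sigma_2\tau_2}\cdots G^{(d)}_{\sigma_d\tau_d}.
$$

The *core* $G^{(k)}$ consists of four $D_{k-1}\times D_k$ matrices, with $D_0=D_d=1$. The numbers $D_k$ are the *bond dimensions*, and the TT-rank of $M$ is at most $\max_kD_k$. As in [1], time counts arithmetic operations and space counts stored numbers.

## 3 Related Work

**Interaction Indices.** The null-player property of FSI is due to Tsai et al. [2]. They prove it by reducing the constrained problem to one with $d-1$ features, using beta-function identities. Grabisch and Roubens [5] showed that linear, symmetric indices with the dummy property are cardinality-weighted sums of discrete derivatives, following Weber's argument for values [6]. Fumagalli et al. [7, Theorem 4.1] state the resulting formula for the matrix entries. Our Lemma 3 is this known fact, with its short proof included.

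**The Shapley Kernel.** The multiplier $x_i-|T|/d$ in our test function appears in a formula for the Shapley value in [7, Theorem 4.4]. That formula corresponds to the case $h=1$ of identity (3) below. The same case shows that a game and its surrogate have equal Shapley values, a result of PolySHAP [8, Theorem 4.3]. Our step is to take $h$ to be the discrete derivative of the surrogate itself.

**Efficient Computation.** Processing one coordinate at a time is Yates's algorithm [12]. Björklund et al. [13] developed trimmed versions of it. Packing two exponents into one is Kronecker substitution [14].

**Tensor Networks.** Hasegawa and Okada [10] treat the Shapley–Taylor index with tensor trains. For tree ensembles, ReTRY [11] accumulates Möbius coefficients by cardinality and applies the index weights last. Our sweep also applies its weights last.

**Relation to TT-FSI.** The theorem, the idea of carrying two cardinalities along the bonds, and the use of a sweep for FSI all come from [1]. There the cardinalities are read off the closed form and describe a correction in the Möbius basis. Here $|S|$ and $|T\setminus S|$ describe the whole operator in the original basis, up to a sign that factors over the features. If one quotes [2], as [1] does, Lemma 2 can be skipped, and the $O(\ell d)$ bound takes only Lemma 3 and identity (6).

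## 4 Method: Shift-FSI

### 4.1 Overview

The following statement contains the main theorem of [1].

**Theorem 1 (FSI as a low-rank MPO).** *Let $1\le\ell\le d$ and $N=(\ell+1)(d+1)$.*

*(a) The operator $F$ has an MPO with $D_k\le(\min(k,\ell)+1)(k+1)\le N$. Its cores have $O(\ell d^2)$ nonzero entries in total and are specified by $N$ numbers.*

*(b) A left-to-right sweep computes $Fv$ in $O(\ell d^2\cdot2^d)$ time and $O(\ell d\cdot2^d)$ space, including the construction of the cores.*

**Roadmap.** We determine the pattern of the entries of $F$ (§4.2), read off the MPO (§4.3), and apply it (§4.4). An optional speedup (§4.5) and a comparison of costs (§4.6) follow. Complete proofs are in Appendix A.

### 4.2 Null Players via One Test Function

**Intuition: Why the Shapley Kernel?** Multiplying $w_T$ by $d\,x_i(T)-|T|$ gives opposite values at $T$ and $T\cup i$. This yields a summation-by-parts rule. For $r\in H$ and any $h$ that does not involve $x_i$,

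$$
\Big\langle r,\ \big(d\,x_i-\textstyle\sum_jx_j\big)\,h\Big\rangle
=\displaystyle\sum_{T\not\ni i}|T|!\,(d-|T|-1)!\ h(T)\,\big[r(T\cup i)-r(T)\big].
\tag{3}
$$

Take $r=v-g$, and let $h$ be the coefficient of $x_i$ in $g$. The left side vanishes by (2). If $i$ is null in $v$, the right side is minus a weighted sum of the squares $h(T)^2$.

**Lemma 2 (Null players).** *If $i$ is null in $v$, then $I_S(v)=0$ for every $S\ni i$.* (Proof in Appendix A.)

Applying this to the games $\delta_T+\delta_{T\cup i}$ gives the pattern of $F$.

**Lemma 3 (Entry pattern).** *There are numbers $c(s,u)$, equal to zero for $s>\ell$, such that*

$$
F_{S,T}=(-1)^{|S\cap T|}\,c\big(|S|,|T\setminus S|\big).
\tag{4}
$$

(Proof in Appendix A.)

### 4.3 FSI as a Single-Shift MPO

**Core Construction.** Let $e_0,\dots,e_{N-1}$ be the standard row vectors of $\mathbb R^N$. Let $J$ be the shift matrix, so that $e_0J^n=e_n$ for $n<N$ and $J^N=0$. At every site we use the core

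$$
\begin{pmatrix}G_{00}&G_{01}\\G_{10}&G_{11}\end{pmatrix}
=\begin{pmatrix}\mathrm{Id}&J\\J^{d+1}&-J^{d+1}\end{pmatrix}.
\tag{5}
$$

Store the weights in a column vector $\mathbf c$, with $\mathbf c_{(d+1)s+u}=c(s,u)$ for $0\le s\le\ell$ and $0\le u\le d$. Entries with $s+u>d$ are unused and set to zero. Then

$$
e_0\,G_{\sigma_1\tau_1}\cdots G_{\sigma_d\tau_d}\,\mathbf c
=(-1)^{|S\cap T|}\,e_0\,J^{(d+1)|S|+|T\setminus S|}\,\mathbf c
=F_{S,T}.
\tag{6}
$$

This is an MPO of bond dimension $N=O(\ell d)$. The truncation at order $\ell$ is automatic, since the exponent is at least $N$ exactly when $|S|>\ell$.

**Remark.** The formula in [1] leaves Möbius coefficients in the unused rows $|S|>\ell$, where we put zeros. That convention is also covered. The Möbius matrix has entries $(-1)^{|S\cap T|}(-1)^{|S|}\mathbf 1[T\setminus S=\emptyset]$. Subtracting $(-1)^s$ from each $c(s,0)$ with $s\le\ell$ therefore turns (6) into the precontracted correction operator of [1]. Adding back the Möbius matrix, a Kronecker product, raises each bond dimension by one.

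### 4.4 Efficient MPO Contraction

Applying (5) takes only shifts, additions and subtractions.

**Algorithm 1: Shift Sweep**

1. For every $U\subseteq[d]$, set $X[U]\gets v(U)\,e_0$.
2. For $k=1,\dots,d$ and every $U\not\ni k$, let $a=X[U]$ and $b=X[U\cup k]$, and set
$$X[U]\gets a+bJ,\qquad X[U\cup k]\gets(a-b)J^{d+1}.$$
3. Return $I_S(v)=X[S]\,\mathbf c$ for all $|S|\le\ell$.

**Weight Table.** The vector $\mathbf c$ does not depend on $v$. By symmetry, it can be computed from a few small regressions.

**Lemma 4 (Weight table).** *The vector $\mathbf c$ can be computed from $d$ and $\ell$ in $O(\ell^4d^3)$ time.* (Proof in Appendix A.)

### 4.5 Pruning Optimization

This step is not needed for Theorem 1. Kim and Lee remark that output prefixes with more than $\ell$ elements may be dropped. Counting the entries that remain shows that skipping known zeros removes every polynomial factor in $d$ when $\ell$ is fixed.

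**Lemma 5 (Pruned sweep).** *Algorithm 1 can be implemented in $O(\ell^2\cdot2^d)$ time and $O(\ell\cdot2^d)$ space.* (Proof in Appendix A.)

### 4.6 Complexity Analysis

**Table 1.** Proven bounds. Core space is the storage for the operator during the sweep.

| Method | TT-rank | Time | Core space | Total space |
|---|---|---|---|---|
| TT-FSI [1] | $O(\ell d)$ | $O(\ell^2d^3\cdot2^d)$ | $O(\ell d^2)$ | $O(\ell d\cdot2^d)$ |
| Shift-FSI | $O(\ell d)$ | $O(\ell d^2\cdot2^d)$ | $O(\ell d)$ | $O(\ell d\cdot2^d)$ |
| Shift-FSI, pruned | $O(\ell d)$ | $O(\ell^2\cdot2^d)$ | $O(\ell d)$ | $O(\ell\cdot2^d)$ |

**Time Complexity.** The gain in the second row comes from sparsity of the cores, a possibility already noted in [1]. For fixed $\ell$, the third row is linear in the input size.

**Parallel Depth.** Each pass of Algorithm 1 is one layer of additions and subtractions. The final inner products have depth $O(\log N)$. With $\mathbf c$ as constants and $n=2^d$, the sweep is thus an arithmetic circuit of fan-in two and depth $O(\log n)$. This also recovers the $O(\log n\log\log n)$ depth bound of [1].

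## 5 Worked Example

Let $d=3$ and $\ell=2$, so that all six weights $w_T$ equal $1$. Games in $\mathcal P_2$ are their own surrogates. The surrogate of $x_1x_2x_3$ is

$$
-\tfrac16(x_1+x_2+x_3)+\tfrac12(x_1x_2+x_1x_3+x_2x_3).
$$

Indeed, the residual vanishes at $\emptyset$ and $[3]$ and equals $-\frac16(-1)^{|T|}$ elsewhere. It satisfies (2) because $\sum_T(-1)^{|T|}q(T)=0$ for $q\in\mathcal P_2$. Expanding each $\delta_T$ into monomials now gives

$$
\mathbf c=\big(1,0,0,0;\ -\tfrac56,-\tfrac16,\tfrac16,0;\ \tfrac12,\tfrac12,0,0\big)^{\top}.
$$

For $S=\{1,2\}$ and $T=\{2,3\}$, the product of slices is $G_{10}G_{11}G_{01}=-J^9$. So (6) gives $F_{S,T}=-\mathbf c_9=-\frac12$. This agrees with the coefficient of $x_1x_2$ in the surrogate of $\delta_T=x_2x_3-x_1x_2x_3$.

## 6 Conclusion

The $O(\ell d)$ TT-rank of FSI follows from linearity, symmetry and the null-player property. One test function establishes the last of these, and one shift matrix turns them into an MPO. The rank bound therefore holds for every index of order $\ell$ with these three properties.

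**Limitations and Future Work.** The sweep still reads all $2^d$ values of the game. Our bounds assume exact arithmetic, and we report no timings. The floating-point behavior of the weight computation and the pruned sweep remains to be studied.

## Appendix A: Proofs

### A.1 The Rank Bound

**Lemma 2 (Null players, restated).** *If $i$ is null in $v$, then $I_S(v)=0$ for every $S\ni i$.*

*Proof.* Write the surrogate as $g=g_0+x_ih$, where $g_0$ and $h$ do not involve $x_i$ and $\deg h\le\ell-1$. We must show that $h=0$.

The function $q=(d\,x_i-\sum_jx_j)\,h$ has degree at most $\ell$ and vanishes at $\emptyset$ and $[d]$, so (2) applies to it. For $T\not\ni i$, put $m_T=|T|!\,(d-|T|-1)!>0$. Since $q(T)=-|T|\,h(T)$ and $q(T\cup i)=(d-|T|-1)\,h(T)$,

$$
w_T\,q(T)=-m_Th(T)\quad(T\ne\emptyset),\qquad
w_{T\cup i}\,q(T\cup i)=m_Th(T)\quad(T\cup i\ne[d]).
$$

The residual $r=v-g$ vanishes at the two excluded sets. Because $i$ is null in $v$, we also have $r(T\cup i)-r(T)=-h(T)$. Hence

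$$
0=\langle r,q\rangle=\sum_{T\not\ni i}m_T\,h(T)\big[r(T\cup i)-r(T)\big]=-\sum_{T\not\ni i}m_T\,h(T)^2,
$$

and $h=0$. ∎

**Lemma 3 (Entry pattern, restated).** *$F_{S,T}=(-1)^{|S\cap T|}c(|S|,|T\setminus S|)$, with $c(s,u)=0$ for $s>\ell$.*

*Proof.* For $i\in S\setminus T$, player $i$ is null in $\delta_T+\delta_{T\cup i}$, so $F_{S,T\cup i}=-F_{S,T}$ by Lemma 2. For any $S$ and $T$, removing the elements of $S$ from $T$ one at a time thus gives $F_{S,T}=(-1)^{|S\cap T|}F_{S,T\setminus S}$.

Problem (1) is invariant under relabeling the players and has a unique solution. Therefore $F_{S,U}$, for disjoint $S$ and $U$, depends only on their sizes. Call it $c(|S|,|U|)$. It vanishes for $|S|>\ell$ by definition. ∎

**Proof of Theorem 1(a).** In the product of slices (5), each element of $S$ contributes $J^{d+1}$, each element of $T\setminus S$ contributes $J$, and each element of $S\cap T$ contributes a further sign $-1$. This is the first equality in (6).

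If $|S|\le\ell$, the exponent is less than $N$, and the second equality is (4). If $|S|>\ell$, the exponent is at least $N$, and both sides vanish. Absorbing $e_0$ and $\mathbf c$ into the end cores gives an MPO of bond dimension $N$. It is specified by $\mathbf c$ and has at most $4N$ nonzero entries per core.

For the finer bound at bond $k$, note that $e_0G_{\sigma_1\tau_1}\cdots G_{\sigma_k\tau_k}$ is either $0$ or

$$
\pm e_{(d+1)s+u},\qquad s=\sigma_1+\dots+\sigma_k\le\ell,\quad 0\le u\le k-s.
\tag{7}
$$

Deleting all other coordinates of that bond leaves at most $(\min(k,\ell)+1)(k+1)$. ∎

### A.2 The Algorithm

**Lemma 4 (Weight table, restated).** *The vector $\mathbf c$ can be computed in $O(\ell^4d^3)$ time.*

*Proof.* Fix a set $T$ of size $u$. By symmetry, $I_S(\delta_T)=\theta_{ab}$ depends only on $a=|S\cap T|$ and $b=|S\setminus T|$, and $c(s,u)=\theta_{0s}$. There are $O(\ell^2)$ unknowns, indexed by $a\le u$, $b\le d-u$ and $a+b\le\ell$.

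Group the $\binom um\binom{d-u}{m'}$ coalitions that have $m$ elements in $T$ and $m'$ outside it. On this group, the weight and $\delta_T$ are constant, and the surrogate equals $\sum_{a,b}\theta_{ab}\binom ma\binom{m'}b$. So $\theta$ is the unique solution of a least squares problem with $O(d^2)$ terms and two linear constraints.

Forming its Lagrange equations takes $O(\ell^4d^2)$ operations, and Gaussian elimination takes $O(\ell^6)$. Repeat for $u=0,\dots,d$. ∎

**Proof of Theorem 1(b).** Step 2 of Algorithm 1 replaces $(a,b)$ by $(aG_{00}+bG_{01},\ aG_{10}+bG_{11})$. By induction, after pass $k$,

$$
X[\sigma_1,\dots,\sigma_k,\tau_{k+1},\dots,\tau_d]
=\sum_{\tau_1,\dots,\tau_k}v(\tau)\,e_0\,G_{\sigma_1\tau_1}\cdots G_{\sigma_k\tau_k}.
\tag{8}
$$

At $k=d$, identity (6) gives $X[S]\,\mathbf c=(Fv)_S$. The array holds $N2^d$ numbers. Each of the $d$ passes, as well as steps 1 and 3, costs $O(N2^d)$. Building $\mathbf c$ adds $O(\ell^4d^3)$ time and at most that much space, which is $O(2^d)$ because $\ell\le d$. ∎

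### A.3 The Optional Speedup

**Lemma 5 (Pruned sweep, restated).** *Algorithm 1 can be implemented in $O(\ell^2\cdot2^d)$ time and $O(\ell\cdot2^d)$ space.*

*Proof.* By (7) and (8), after pass $k$ only prefixes $(\sigma_1,\dots,\sigma_k)$ with $s\le\ell$ ones carry nonzero entries. Each such prefix needs a block of $(k-s+1)\times2^{d-k}$ numbers. Store only these blocks.

In the next pass, each block produces at most two new blocks. Every new entry is a signed sum of at most two entries of its parent. The total time is therefore $O(\sum_kL_k)$ and the space is $O(\max_kL_k)$, where

$$
L_k=2^{d-k}\sum_{s\le\ell}\binom ks(k-s+1)
\ \le\ 2^{d+1}\sum_{s\le\ell}(s+1)\binom{k+1}{s+1}2^{-(k+1)}.
$$

The inequality uses $(k+1)\binom ks=(s+1)\binom{k+1}{s+1}$.

The binomial theorem gives $L_k\le(\ell+1)2^{d+1}$. Setting $z=\frac12$ in $\sum_m\binom mjz^m=z^j/(1-z)^{j+1}$ gives $\sum_m\binom mj2^{-m}=2$. Hence

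$$
\sum_kL_k\le2^{d+2}\sum_{s=0}^{\ell}(s+1)=2(\ell+1)(\ell+2)\,2^d.\qquad∎
$$
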